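# High Gain and Finite Path Length for Geometric PID Control of Coupled Mechanical Systems: A Short Stability Proof

Claude

*Autonomous unpublished manuscript*

**Abstract**—This paper gives a short proof of a corrected form of the theorem of Madhushani, Maithripala and Berg on geometric PID control of two coupled mechanical systems. Examples show that the printed statement needs correction. We assume that the output map is a local diffeomorphism, the actuator configuration space is compact, and the gains are large with fixed ratios. Under bounded disturbances the error can be made arbitrarily small, provided the actuator velocity stays bounded. Under constant disturbances with conservative zero dynamics, this velocity bound is proved and convergence is locally exponential. Both conclusions hold outside a set of initial conditions whose measure tends to zero as the gains grow. The measure is exactly zero if the actuator does not enter the output equation, or if the ratio of proportional to derivative gain is large enough for the given velocity bound. For an actuator on the circle such a ratio can always be chosen. The argument rests on a Lyapunov function with a single cross term.

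## I. Introduction

A rolling robot is driven by a mechanism that it carries, so one input acts on two mechanical systems at once. A controller must steer the first while keeping the velocity of the second bounded. Since the configurations lie on manifolds, it is natural to write the controller without coordinates. Geometric PD control goes back to [1], [2], and integral action based on the Levi-Civita connection was added in [3]. Madhushani, Maithripala and Berg [4, Theorem 1] applied that controller to coupled systems. Their theorem asserts, for almost all initial conditions in a compact set, that bounded disturbances leave an arbitrarily small error and that constant ones are rejected locally exponentially. An exposition appears in [5], and a version for spherical robots in [6].

The proof in [4] uses a Lyapunov function with three cross terms and four weights. It needs two gain-dependent $3\times3$ matrices to be positive definite, and then invokes LaSalle's principle, stable manifolds, and an arbitrarily fast decay rate. The same function is used in [7] for constrained systems. Shorter arguments appear in [8], but for a different integrator and with no actuator system.

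Here the three gains grow together, and the PID sum replaces the velocity as a state. *The first contribution is a Lyapunov function with one cross term that does not depend on the size of the gains.* Completing one square absorbs the coupling, the disturbance and the inertia error. *The second contribution is a gain-independent bound on the length of the error path under constant disturbances.* When the zero dynamics is conservative, this bounds the actuator velocity without any decay rate.

*The third contribution is a precise statement of the theorem.* The gains must depend on the plant and the required accuracy, the output must be a local diffeomorphism, and time-varying disturbances require a bound on the actuator velocity. We also prove the claim about almost all initial conditions, which [4] treats in a single clause. In one case, described in Section II-B, we obtain that claim only in a weaker sense.

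The tools are classical. Composite error variables are standard in robotics [9], and PID control is analyzed as a singular perturbation in [10]. Our limit system is a form of the Hessian-damped equation of [11]. Small cross terms are added to an energy in [1], [12]. The length estimate is Łojasiewicz's argument, in the uniform form found in [13]. The closest result on almost-global stability under small disturbances is that of Angeli and Praly [14]. We use Lyapunov's instability method for that step. No theorem from these works is assumed.

Section II states the theorem and compares it with [4]. Section III gives the examples behind the corrections. The proof is in the Appendix.

## II. Coupled Mechanical Systems

Let $G_s$ and $G_a$ be Riemannian manifolds with inertia tensors $\mathbb I_s,\mathbb I_a$ and Levi-Civita connections $\nabla^s,\nabla^a$. As in [4], $G_a$ is compact. The *output system* and the *actuator system* have velocities $v_s=\dot g_s$ and $v_a=\dot g_a$, and obey

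$$\mathbb I_s\nabla^s_{v_s}v_s=\tau_s(v_s,v_a)+\Delta_s+\tau_u,\tag{1}$$

$$\mathbb I_a\nabla^a_{v_a}v_a=\tau_P(g_a)+\tau_a(v_s,v_a)+\Delta_a+B\tau_u.\tag{2}$$

The forces $\tau_s,\tau_a$ are quadratic in $(v_s,v_a)$ and vanish when $v_s=0$. Their coefficients, $\tau_P$ and $B$ are smooth functions of the configurations.

The output $y:G_s\to G_y$ is onto and has relative degree two. We take this in the usual square sense, so that $y$ is a local diffeomorphism. Let $V_y\ge0$ be a polar Morse function: its critical points are nondegenerate, and its only local minimum is $y_0$, where it vanishes. Put $V=V_y\circ y$ and $\eta=\operatorname{grad}V$.

We require $V$ to have compact sublevel sets and finitely many critical points. This is automatic for compact $G_s$. A critical point $q^*$ of $V$ is a *target* if $y(q^*)=y_0$, and a *saddle* otherwise.

### A. Nonlinear PID Control with One Large Gain

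The controller of [4] is

$$\nabla^s_{v_s}v_I=\eta,\qquad \tau_u=-\mathbb I_sA\,(k_p\eta+k_dv_s+k_Iv_I).\tag{3}$$

As in the proof in [4], parameter uncertainty appears as an operator multiplying the PID sum. We call it $A$. For an exact model it is the identity.

**Assumption 1.** The fields $\Delta_s(t,g_s)$, $\Delta_a(t,g_a)$, $A(t,g_s)$ and their first derivatives in the configuration are continuous and bounded. There is $m>0$ with $\langle A\xi,\xi\rangle\ge m|\xi|^2$ for all $\xi$.

The last condition holds whenever $\sup\|A-\mathrm{id}\|<1$. The next assumption is that of [4], but is needed only for the disturbances actually present.

**Assumption 2.** The fields $\Delta_s,\Delta_a,A$ are constant in time, and there is a smooth $V_a\ge0$ on $G_a$ with

$$dV_a=-(\tau_P+\Delta_a-B\Delta_s).\tag{4}$$

Fix a compact set $\mathcal X_s$ of states $(g_s,v_s,v_I)$ and a compact set $\mathcal X_a\subset TG_a$. Fix any $p,\gamma>0$, and take

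$$k_p=pk,\qquad k_d=k,\qquad k_I=\gamma k.\tag{5}$$

Call a solution *$K$-bounded* if it starts in $\mathcal X_s\times\mathcal X_a$ and satisfies $|v_a|\le K$ as long as it exists.

**Theorem 1.** *Let Assumption 1 hold. For each $K$ and all sufficiently large $k$, the system (1)–(3) with gains (5) has the following properties.*

1. *Every $K$-bounded solution exists for all $t\ge0$, and there is a critical point $q^*$ with*
$$\limsup_{t\to\infty}\big(\operatorname{dist}(g_s,q^*)+|v_s|+|v_I|\big)\le C/\sqrt k .$$
*The constant $C$ does not depend on $k$, $K$ or the solution.*

2. *If Assumption 2 holds, every solution starting in $\mathcal X_s\times\mathcal X_a$ is $K_0$-bounded, with $K_0$ independent of $k$. Moreover $(g_s,v_s)\to(q^*,0)$, and the convergence is locally exponential when $q^*$ is a target.*

3. *Call an initial condition exceptional if its solution is $K$-bounded and $q^*$ is a saddle.*

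   *(a) The exceptional set has measure zero if $\tau_s$ does not depend on the actuator state, or if $p$ exceeds a threshold $p_0(K)$ that does not depend on the gains. If $G_a$ is a circle, $p_0$ does not depend on $K$.*

   *(b) In every case there is a closed null set $\mathcal N$ of states $(g_s,v_s,v_I)$, determined by $\mathbb I_s,V,p,\gamma$, such that the exceptional set is empty if $\mathcal X_s$ is disjoint from $\mathcal N$.*

### B. Relation to the Original Statement

Items 1 and 2 give the two conclusions of [4, Theorem 1], and item 3 gives its "almost all". The proof in [4] fixes a bound on $v_a$, takes large gains, and finally argues that the bound holds for constant disturbances. For any such fixed bound, items 1 and 3(a) give the first conclusion outside a null set.

Items 2 and 3(a) give the second conclusion outside a null set, with no velocity bound assumed, in each of three cases: $V$ has no saddles, $\tau_s$ does not depend on the actuator, or $G_a$ is a circle. Otherwise $K_0$ depends on $p$, and we cannot always arrange $p>p_0(K_0)$. Then 3(b), applied to $\mathcal X_s$ with a neighborhood of $\mathcal N$ removed, shows that the exceptional measure tends to zero. It also shows that almost every initial condition is regulated for all large $k$. **In this remaining case we do not prove that the measure is exactly zero at a fixed $k$.**

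The gains in [4] are required to satisfy

$$0<k_I<k_d^3(1-\delta^2)/\mu,\qquad k_p>\max\{k_1,k_2,2\kappa k_d^2\},\tag{6}$$

where

$$k_1=\frac{k_I}{2k_d}\left(\sqrt{1+\frac{16r\kappa^2k_d^2}{k_I}}-1\right),$$

$$k_2=\frac{rk_I^2}{2k_d^4}\left(1+\sqrt{1+\frac{4k_d^3\big(k_I^2+4\kappa k_d^3(1+\kappa k_d^3)\big)}{rk_I^3}}\right).$$

The statement there leaves the constants unspecified. Following its proof and corollary, we take $\mu$ to be any upper bound for the Hessian of $V$ on the region considered, $\delta=1-\mu_{\min}/\mu$, and $1/\mu<\kappa<2/\mu$. The numbers $r,\mu_{\min}>0$ are fixed.

Our proof does not need (6), but our gains can be made to satisfy it. Take $p^2>16\gamma/\mu_{\min}$ and $\mu=4k/p$, which is an upper bound for large $k$. Then

$$k_d^3(1-\delta^2)/\mu\ge\mu_{\min}p^2k/16>k_I,\qquad 2\kappa k_d^2<k_p,$$

and $k_1,k_2$ stay bounded as $k\to\infty$. Here $\mu$ grows with the gains. Example 2 shows that it cannot be fixed from the Hessian alone.

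## III. Examples on the Circle and the Torus

In these examples all inertias are one, $A$ is the identity, $V_y=1-\cos\theta$, and all terms not mentioned are zero.

*1) The gains must depend on the accuracy.* On the circle, let $\Delta_s\ne0$ be constant. If $(\theta,v_s)\to0$ exponentially, then $v_I\to\Delta_s/k_I$. So fixed gains do not bring $v_I$ into every neighborhood of zero.

*2) For fixed $\mu$, all gains satisfying (6) can fail.* On the circle, let $\tau_s=cv_s^2$. Rescale time so that $k_p=1$. This leaves $c$ unchanged, and (6) bounds the rescaled $k_d$ and $k_I$ in terms of $\mu$. We have

$$\dot v_s=cv_s^2-k_dv_s+f,\qquad f=-\sin\theta-k_Iv_I,\qquad |\dot v_I|\le1 .$$

Start near $(\theta,v_s,v_I)=(-\pi/2,0,0)$. On an interval $[0,t_0]$ depending only on $\mu$, we have $f\ge-2$ throughout, and $f\ge1/2$ until $|v_s|$ reaches $1$. For large $c$ this gives $\dot v_s\ge cv_s^2/2+1/4$, and $v_s$ blows up before $t_0$.

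*3) The output must be a local diffeomorphism.* On the flat torus, let $y(\theta_1,\theta_2)=\theta_1$. The second component $v_{I,2}$ of the integrator is constant, and $\dot\theta_2\to-k_Iv_{I,2}/k_d$. Both conclusions of [4] fail for almost every initial condition, whatever the gains.

*4) Time-varying disturbances require the bound on $v_a$.* Let both systems evolve on circles, with $\tau_s=v_av_s$ and $\Delta_a=1/(1+t)$. Then $v_a\to\infty$ independently of the output system. The vector field for $(\theta,v_s,v_I)$ has divergence $v_a-k_d\to\infty$. Volumes therefore grow without bound, and the bounded solutions form a null set for all gains.

## IV. Conclusions

For a locally invertible output and large gains of fixed ratio, the convergence of the geometric PID controller follows from one differential inequality. That inequality bounds the error while the actuator velocity is bounded. For constant disturbances and conservative zero dynamics it bounds that velocity as well. We leave open whether the initial conditions attracted to saddles always form a null set at fixed gains when an actuator of dimension two or more enters the output equation.

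## Appendix

### A. Morse Functions on Riemannian Manifolds

Write $q=g_s$ and $v=v_s$, and let $D$ be the covariant derivative along $q(t)$. It obeys the product rule for inner products. The Hessian $H=\nabla\eta$ satisfies $D\eta=Hv$, and has a negative eigenvalue at each saddle.

Near a critical point $q^*$, nondegeneracy shows that $H^{-1}$ is bounded, that $|\eta|$ is comparable to $\operatorname{dist}(q,q^*)$, and that $|V-V(q^*)|\le C|\eta|^2$. Near a target, $V$ is comparable to $|\eta|^2$. On a compact set without critical points, $|\eta|$ is bounded below.

Let $\rho(s)$ be the distance from $s\in\mathbb R$ to the finite set of critical values of $V$. The function $\rho^{-1/2}$ is locally integrable.

### B. Proof of Theorem 1

In Steps 1–3, $c$ and $C$ denote positive constants independent of $k\ge1$, $K$ and the solution. Derivatives of norms are taken almost everywhere.

Let $d=\mathbb I_s^{-1}\Delta_s$. Put $b=A^{-1}d$ when proving item 2, and $b=0$ otherwise. Define

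$$e=d-Ab,\qquad w=v_I-\frac{b}{\gamma k},\qquad \sigma=v+p\eta+\gamma w,\qquad z=(\eta,w,\sigma).$$

Thus $e$ is bounded, and $e=0$ for item 2. Equations (1) and (3) become

$$v=\sigma-p\eta-\gamma w,\qquad Dw=\eta-\frac{\nabla_vb}{\gamma k},\qquad D\sigma=-kA\sigma+e+R,\tag{7}$$

where $R=\mathbb I_s^{-1}\tau_s+pHv+\gamma Dw$.

**Step 1: The Lyapunov inequality.** For a small $\beta>0$, chosen below, set

$$E=V+\tfrac\gamma2|w|^2+\tfrac12|\sigma|^2,\qquad W=E+\beta\langle Hw,\eta\rangle .$$

Let $E_0$ exceed all critical values of $V$, and all initial values of $E$ for $k\ge1$. We work on the compact set $\Omega=\{E\le E_0+2\}$. There $|v|+|Dw|\le C|z|$ and $|R|\le C(1+|v_a|)|z|$, so

$$\tfrac{d}{dt}|\sigma|\le-mk|\sigma|+|e|+C(1+|v_a|)|z|.\tag{8}$$

We also have

$$|z|\le C\big(|Hw|+|\eta|+|\sigma|\big),\qquad \rho(W)\le C|z|^2.\tag{9}$$

Both bounds hold near the finitely many zeros of $z$ by Appendix A. On the rest of $\Omega$ their right sides do not vanish, so they hold by compactness.

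Suppose $|v_a|\le K$. The terms $\gamma\langle\eta,w\rangle$ cancel in $\dot E$, leaving

$$\dot E\le-p|\eta|^2-mk|\sigma|^2+|\sigma|\big(|e|+C(1+K)|z|\big)+C|z|^2/k .$$

The cross term supplies the missing dissipation in $w$:

$$\begin{aligned}\tfrac{d}{dt}\langle Hw,\eta\rangle&=\langle Hw,Hv\rangle+\langle(\nabla_vH)w+HDw,\eta\rangle\\&\le-\gamma|Hw|^2+C(|\eta|+|\sigma|)|z|\\&\le-c_0|z|^2+C_0|\eta|^2+C_0|\sigma||z| .\end{aligned}$$

The last line uses the first bound in (9) and Young's inequality. The constants $c_0,C_0$ do not involve $\beta$.

Fix $\beta\le p/C_0$ so small that $|W-E|<1$ on $\Omega$, and that $W$ is comparable to $|z|^2$ for $q$ near a target. Add the two estimates and complete the square in $|\sigma|$:

$$\dot W\le-\beta c_0|z|^2+\frac Ck\big(|e|^2+(1+K)^2|z|^2\big).$$

Once $k$ is large in terms of $K$, this reads

$$\boxed{\ \dot W\le-c|z|^2+\nu,\qquad \nu=C\sup|e|^2/k.\ }\tag{10}$$

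**Step 2: The ultimate bound.** By (9) and (10),

$$\dot W\ge0\quad\Longrightarrow\quad\rho(W)\le C\nu.\tag{11}$$

Initially $W<E_0+1$, and $\rho(E_0+1)\ge1$. So for large $k$, $W$ cannot reach $E_0+1$, and the state stays in $\Omega$ as long as $|v_a|\le K$. In particular, $K$-bounded solutions exist for all time.

Along such a solution, every level strictly between $\liminf W$ and $\limsup W$ is attained with $\dot W\ge0$. There are finitely many critical values, so (11) gives $\limsup W-\liminf W\le C\nu$. Integrating (10) now gives

$$\limsup_{t\to\infty}\int_{t-1}^t|z|^2\le C\nu .$$

Equations (7) and (8), with the same completed square, give $\frac d{dt}|z|^2\le C(|z|^2+\nu)$. Integrate this from $s$ to $t$ and average over $s\in[t-1,t]$. The result is

$$\limsup_{t\to\infty}|z|^2\le C\nu.\tag{12}$$

By Appendix A and continuity, $q(t)$ eventually stays near a single critical point $q^*$, with $\operatorname{dist}(q,q^*)\le C|z|$. Taking $b=0$ proves item 1.

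**Step 3: Constant disturbances.** Now $e=0$ and $\nu=0$. Consider an interval $[0,T]$ on which $|v_a|\le K$. By (9) and (10), $W$ is nonincreasing and $-\dot W\ge c|z|\sqrt{\rho(W)}$. Where $z\neq0$ we have $\dot W<0$, so $\rho(W)$ vanishes at only finitely many such times. Changing variables from $t$ to $W$ gives

$$\int_0^T|z|\,dt\le C\int_{-1}^{E_0+1}\frac{ds}{\sqrt{\rho(s)}}=:\Lambda<\infty .$$

Let $h=(1+2V_a+|v_a|^2)^{1/2}$. By (2) and (4), $h\dot h$ is the power of the force $\tau_a+B(\tau_u+\Delta_s)$. Since $\tau_u+\Delta_s=-k\mathbb I_sA\sigma$,

$$\dot h\le C|z|h+C_1k|\sigma| .$$

The last term is cancelled by the damping in (8). Indeed, $U=h+(C_1/m)|\sigma|$ satisfies $\dot U\le C|z|U$, and hence

$$|v_a|\le U\le U(0)e^{C\Lambda}\quad\text{on }[0,T].$$

The right side has a bound independent of $k$, $K$ and $T$. Choose $K_0$ above that bound, and apply the argument with $K=K_0$. Then $|v_a|$ can never reach $K_0$.

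Now (12) gives $z\to0$. Near a target, $W$ is comparable to $|z|^2$, so (10) gives $\dot W\le-cW$. This proves item 2.

**Step 4: The null set.** From here on $b=0$, and constants may depend on $K$. We show that the solutions trapped near a saddle meet each line in a certain direction at most once.

Take normal coordinates $x$ at a saddle $q^*$, and put $X=(x,w)$. Embed $TG_a$ in a Euclidean space, and put $a=(g_a,v_a)$. Let $\varepsilon=k^{-1/2}$ and $M=(1+\sup|d|)/m$. By (8) and (12), for large $k$ an exceptional solution belonging to $q^*$ satisfies

$$|X|\le C\varepsilon,\qquad k|\sigma|\le M,\qquad |v_a|\le K\qquad\text{for all }t\ge T,\tag{13}$$

for some integer $T$. Let $S_T$ be the closed set of states at time $T$ whose solutions satisfy (13). The flow from time $0$ to time $T$ is a diffeomorphism onto its image, so it suffices to show that each $S_T$ is null.

Write $\dot a=F(t,a)$ for (2) with $g_s=q^*$, $v_s=0$ and a fixed input $|\tau_u|\le M\sup\|A\|$. Choose $L\ge0$ such that, for all these inputs,

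$$(a-a')\cdot\big(F(t,a)-F(t,a')\big)\le L|a-a'|^2\quad\text{on }\{|v_a|\le K\}.$$

The number $L$ does not depend on the gains. On a circle it does not depend on $K$ either. To see this, use an angle proportional to arc length and write $a=(\zeta,\omega)\in\mathbb C\times\mathbb R$ with $|\zeta|=1$. Then $\dot\omega$ does not depend on $\omega$, and $\dot\zeta=i\omega\zeta$ contributes at most $|\zeta-\zeta'||\omega-\omega'|$.

Let tildes denote differences between two solutions obeying (13), measured in Euclidean norms. The difference of the terms $kA\sigma$ is $kA\tilde\sigma+O(|\tilde X|)$. The forces $\tau_s,\tau_a$ have Lipschitz constant $O(\varepsilon)$ in $a$, because $|v|\le C\varepsilon$. Hence (2) and (7) give, for large $k$,

$$\begin{aligned}\tfrac d{dt}\tilde X&=J\tilde X+O(\varepsilon|\tilde X|+|\tilde\sigma|),\qquad J=\begin{bmatrix}-pH(q^*)&-\gamma I\\H(q^*)&0\end{bmatrix},\\ \tfrac d{dt}|\tilde\sigma|&\le-\tfrac12mk|\tilde\sigma|+C(|\tilde X|+\varepsilon|\tilde a|),\\ \tfrac d{dt}|\tilde a|&\le(L+C\varepsilon)|\tilde a|+C(|\tilde X|+k|\tilde\sigma|).\end{aligned}$$

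Let $-\lambda<0$ be an eigenvalue of $H(q^*)$. The positive root $s$ of $s^2=\lambda(ps+\gamma)$ is an eigenvalue of $J$, with a real eigenvector $X_*$, and $s>p\lambda$. Let $p_0$ be the largest value of $L/\lambda$ over the saddles, and suppose $p>p_0$.

Choose $\ell\in(L,s)$ so that $2\ell$ is not a sum of two eigenvalues of $J$. Then the Lyapunov equation

$$(J-\ell I)^TP+P(J-\ell I)=-I$$

has a symmetric solution $P$. Evaluating it on $X_*$ shows that $X_*^TPX_*<0$. Set

$$Q=\tilde X^TP\tilde X+|\tilde\sigma|^2+\varepsilon^3|\tilde a|^2,\qquad u=\big(|\tilde X|,\ \varepsilon^{-1}|\tilde\sigma|,\ \varepsilon^{3/2}|\tilde a|\big).$$

For large $k$ the three estimates give

$$\dot Q-2\ell Q\le-u_1^2-mu_2^2-2(\ell-L)u_3^2+C\varepsilon^{1/2}|u|^2\le0 .$$

If two points of $S_T$ differed by a nonzero multiple of $(X_*,0,0)$, then $Q(T)<0$, and so $Q\to-\infty$. This contradicts (13). By Fubini's theorem, $S_T$ is null.

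If $\tau_s$ does not depend on the actuator, omit $a$ and take $L=0$. This proves 3(a).

**Step 5: The set $\mathcal N$.** We may assume that saddles exist. Let $V_1>0$ be the least value of $V$ at a saddle. Consider the limit system

$$\dot q=-p\eta-\gamma w,\qquad Dw=\eta.\tag{14}$$

Steps 1, 2 and 4 apply to it with $\sigma$, $e$ and $a$ deleted, and with $\varepsilon$ any small number. So every solution tends to some $(q^*,0)$, the targets are asymptotically stable, and the points attracted to saddles form a closed null set. Let $\mathcal N$ consist of the states whose pair $(g_s,v_I)$ lies in that set.

Suppose $\mathcal X_s$ is disjoint from $\mathcal N$. Along the corresponding solutions of (14), $W$ decreases to zero. By compactness, there is one time $T>0$ at which $W<V_1/4$ for all of them.

For $K$-bounded solutions of (7), inequality (8) gives $|\sigma(t)|\le C(e^{-mkt}+1/k)$. Thus $\sigma(T)$ and $\int_0^T|\sigma|$ tend to zero uniformly as $k\to\infty$. By Gronwall's inequality, $(q,w)(T)$ tends uniformly to its value under (14). Hence $W(T)<V_1/2$ for large $k$.

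By (11), $W$ never returns to the level $V_1/2$. An exceptional solution would have $\liminf W\ge V_1-C/k$ by (12), so there is none. This proves 3(b). ∎
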